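# The Exact Value of Task Similarity in Collaborative Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative low-rank adaptation lets users with related tasks pool scarce data. Its existing guarantee covers only tasks with almost identical subspaces. We solve the regression model behind that guarantee for *arbitrary* low-rank tasks, when the dimension grows and the rank and number of users are fixed. A matrix fixed-point equation gives each user's optimal error exactly, at every positive noise level. One federated algorithm attains these errors for all users at once. It does not know how the tasks are related, and it runs in time linear in the data. As consequences, we find the exact threshold at which learning begins and the exact region of sample sizes that allows full recovery. We also show that for many data-scarce users with pairwise subspace similarity $\xi$, the worst-case relative error is $\min\{1,2(1-\xi^2)\}$. In this regime, similarity guarantees a benefit precisely when $\xi>1/\sqrt2$.

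## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) specializes a pre-trained model by adding a low-rank matrix to its weights. A user with few examples cannot fit this matrix alone, but may succeed with help from users whose tasks are related. Magakyan et al. (2026) built CoLoRA on this idea: all users share two factors, and each keeps a small private core between them.

They measure task similarity by a subspace overlap $\xi\in[0,1]$ and observe that accuracy rises with $\xi$. They support this with a theorem for Gaussian linear regression. That theorem needs $\xi$ close to $1$ and needs the *average* of the tasks to be well conditioned. The similarities in their experiments lie roughly between $0.1$ and $0.3$, and they give no lower bound. This leaves the basic question open:

> *For a given collection of tasks, what is the smallest error that collaboration can give each user, and can an efficient method reach it?*

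**Main contributions.**

- We determine every user's optimal error, with no assumption on similarity, conditioning or alignment (Theorem 1).
- We give an algorithm, CoGrow, that attains it. CoGrow has the CoLoRA architecture but enlarges the shared factors as it learns. No estimator does better, even one with unlimited computation that is told all the angles between the tasks.
- We derive the onset of learning, the recovery region and the minimax value of $\xi$ (Corollaries 1–3).
- We prove a matrix inequality that rules out spurious fixed points for every collection of tasks (Proposition 1). This is why efficient algorithms lose nothing.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The projections onto a subspace $\mathcal U$ and its complement are $P_{\mathcal U}$ and $P_{\mathcal U}^\perp$.

### 2.1 Collaborative regression

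User $i\in[k]$ has a task $M_i\in\mathbb R^{d\times d}$ of rank at most $r$ and observes the pairs $(G^i_j,y^i_j)$, where
$$y^i_j=\langle G^i_j,M_i\rangle+\sigma w^i_j,\qquad j=1,\dots,N_i .$$
The entries of the $G^i_j$ and the $w^i_j$ are independent standard Gaussians. Magakyan et al. take $\sigma=0$. We fix $k$ and $r$ and let $d\to\infty$ with $N_i/d\to\alpha_i\in(0,\infty)$.

### 2.2 Task similarity and task geometry

**Definition 1** (Task similarity; Magakyan et al., 2026). Let $U_i,V_i$ be orthonormal bases of the column and row spaces of rank-$r$ tasks $M_i$. The tasks have similarity at least $\xi$ if $\|U_i^\top U_j\|^2\ge r\xi^2$ and $\|V_i^\top V_j\|^2\ge r\xi^2$ for all $i,j$.

One number cannot determine the optimal error, so we also use a complete description.

**Definition 2** (Task geometry). Let $p=kr$. Any tasks can be written as $M_i=U\Lambda_iV^\top$, where $U,V\in\mathbb R^{d\times p}$ have orthonormal columns. We call $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ their geometry.

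## 3 The Collaboration Equation

Let $\mathbb S$ be the space of matrices $\operatorname{diag}(X,Y)$ with symmetric $p\times p$ blocks. For $Q=\operatorname{diag}(X,Y)$ with $0\preceq Q\preceq I$, define
$$A_i=\begin{pmatrix}0&\Lambda_i\\ \Lambda_i^\top&0\end{pmatrix},\qquad m_i(Q)=\tfrac12\operatorname{tr}(A_i^2-A_iQA_iQ),\qquad t_i(Q)=\frac{\alpha_i}{\sigma^2+m_i(Q)} .$$
Put $\mathcal T_Q(D)=\sum_it_i(Q)A_iDA_i$ and $\phi(x)=x/(1+x)$. For $s\ge0$, the *collaboration equation* is
$$Q=\Phi_s(Q):=\phi\big(sI+\mathcal T_Q(Q)\big).\tag{1}$$

Here $X$ and $Y$ measure how much of $U$ and $V$ has been learned, and $m_i$ is user $i$'s remaining error. That error acts as extra noise in the user's signal-to-noise ratio $t_i$. The parameter $s$ models side information and is needed only in the proofs.

The map $\Phi_s$ is increasing in the Loewner order. Its iterates from $I$ therefore decrease to a fixed point $Q_s$, which dominates every $Q$ with $Q\preceq\Phi_s(Q)$. This fixed point increases with $s$ and with each $\alpha_j$, and decreases with $\sigma$. Also $Q_s\downarrow Q_0$ as $s\downarrow0$, because the limit is a fixed point of $\Phi_0$ that dominates $Q_0$.

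**Definition 3** (Collaborative risk). For $\sigma>0$, let $m_i^*=m_i(Q_0)$. For $\sigma=0$, let $m_i^*$ be the limit as $\sigma\downarrow0$.

For example, take one noiseless task of unit norm with $r$ equal singular values. Then $m^*=1-(\alpha/r-1)^2$ for $r\le\alpha\le2r$.

**Related work.**

*Multi-task learning.* Rates for an exactly shared representation are given by Tripuraneni et al. (2021), Collins et al. (2021) and Cai et al. (2026). The last paper names approximate sharing as an open direction. These results, like that of Magakyan et al., hold in finite dimension but do not identify the leading constant. Subset-wise sample conditions for jointly sparse vectors go back to Baron et al. (2009).

*Matrix sensing.* For one task with i.i.d. factors, Schülke et al. (2016) predicted the scalar form of (1) by the replica method. Romanov and Gavish (2018) observed recovery near $2dr$ samples in simulations. Xu et al. (2025) proved the optimal error for one task of rank proportional to $d$.

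*Multi-view denoising.* When every entry of every matrix is observed, Reeves (2020) gives mutual information formulas. Yang et al. (2026) and Du et al. (2026) give spectral methods that reach the weak recovery threshold. Our spectral step is of the same kind and descends from the Bethe Hessian of Saade et al. (2014). In denoising, the $t_i$ are constants. In regression they grow as the users learn, and we must show that this feedback creates no traps.

*Techniques.* We use Gaussian conditioning as in Bolthausen (2014) and Bayati and Montanari (2011). The lower bound uses an area argument in the style of Deshpande and Montanari (2014).

## 4 Optimal Collaboration in Linear Regression

### 4.1 Our approach: growing the shared adapters

The server keeps shared subspaces $\mathcal U,\mathcal V\subset\mathbb R^d$. Each user fits a core within them and proposes directions to add.

**Data splitting.** Given an integer $L$, each user sets aside $L+1$ small batches of $\lceil\sqrt d\rceil$ samples. The rest form the main batch $(G^i,y^i)$, which is reused in every round. For the main batch, write $G^i(M)=(\langle G^i_j,M\rangle)_j$ and $G^i[z]=\sum_jz_jG^i_j$.

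Given matrices $Z_i$ and $p\times p$ matrices $B_i$, define a symmetric operator $H$ on pairs $x=(x_1,x_2)$ of $p$-column matrices by
$$\langle x,Hx\rangle=\|x\|^2+\sum_i\Big(\|x_1B_i\|^2+\|x_2B_i^\top\|^2-2\langle x_1^\top Z_ix_2,B_i\rangle\Big).\tag{2}$$

**Algorithm 1 (CoGrow).** Start with $\mathcal U=\mathcal V=\{0\}$. User $i$ starts with a vector $h_i=0$ and a subspace $\mathcal Z_i=\{0\}$ of its label space. For $\ell=0,\dots,L$:

1. *Fit cores.* On a fresh small batch, user $i$ fits $\hat M_i$ by least squares over matrices with columns in $\mathcal U$ and rows in $\mathcal V$. Let $\hat\nu_i$ be the mean squared residual. If $\ell=L$, return $\hat M_i$ projected onto the Frobenius ball of radius $L$.
2. *Correct residuals.* Set $h_i\leftarrow h_i+P^\perp_{\mathcal Z_i}\big(y^i-G^i(\hat M_i)\big)/\hat\nu_i$ and add $h_i$ to $\mathcal Z_i$. Put $Z_i=G^i[h_i]/(\sqrt d\,\|h_i\|)$.
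3. *Search.* For every $(B_1,\dots,B_k)$ with entries in $L^{-1}\mathbb Z\cap[-L,L]$, restrict (2) to pairs with columns in $\mathcal U^\perp$ and $\mathcal V^\perp$. From a fresh Gaussian $x$, compute $H^jx$ for $0\le j\le\lceil\log^2d\rceil$.
4. *Grow.* Add to $\mathcal U$ all the spaces $Z_i\mathcal V$ and the columns of all $(H^jx)_1$. At the same time, add to $\mathcal V$ all the $Z_i^\top\mathcal U$ and the columns of all $(H^jx)_2$.

For fixed $k,r,L$, the shared subspaces have dimension $O(\log^2d)$. Each user transmits $O(d\log^2d)$ numbers. The running time is $O(d^3)$, which is the size of the data.

### 4.2 Theoretical results

**Theorem 1.** *Fix $k$, $r$, $\alpha_1,\dots,\alpha_k$ and $\sigma>0$.*

*(a) For all $\varepsilon,b>0$ there is $L_0$ with the following property. For each $L\ge L_0$ and all large $d$, on all tasks with $\max_i\|M_i\|\le b$, CoGrow satisfies*
$$\mathbb E\|\hat M_i-M_i\|^2\le m_i^*+\varepsilon\qquad\text{for every } i.$$

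*(b) Fix any geometry $\Lambda$, and draw $U,V$ independently and uniformly. Every estimator, even one given $\Lambda$, $\sigma$ and all users' data, satisfies*
$$\liminf_{d\to\infty}\mathbb E\|\hat M_i-M_i\|^2\ge m_i^*\qquad\text{for every } i.$$

*Proof.* See Appendices B and C. ∎

The users' interests therefore never conflict, since one run is optimal for each of them. In particular, dissimilar collaborators cause no negative transfer. For a fixed geometry, part (a) extends to $\sigma=0$: the users add a little noise to their own labels.

The corollaries below are proved in Appendix D.

**Corollary 1** (Onset of learning). *Let $\sigma>0$. Some user has $m_i^*<\|M_i\|^2$ if and only if*
$$\Big\|\sum_i\frac{\alpha_i}{\sigma^2+\|M_i\|^2}\,M_i\otimes M_i\Big\|_2>1 .$$

Suppose the tasks have rank one and unit norm, all pairwise similarities equal $\xi$, and $\alpha_i=\alpha$. The condition becomes $\alpha\,(1+(k-1)\xi^2)>1+\sigma^2$. At the onset of learning, a collaborator's sample is worth exactly $\xi^2$ of one's own.

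For $S\subseteq[k]$, let $f(S)=\dim\sum_{i\in S}\operatorname{col}(M_i)+\dim\sum_{i\in S}\operatorname{row}(M_i)$.

**Corollary 2** (Recovery region). *Let $\sigma=0$. Then $m_i^*=0$ for all $i$ if and only if*
$$\sum_{i\in S}\alpha_i\ \ge\ f([k])-f([k]\setminus S)\qquad\text{for every }S\subseteq[k].$$

Each group must supply $d$ samples for every direction that nobody outside it uses, as in Slepian–Wolf coding. For $\xi=1$, a total of $(2+o(1))dr$ samples gives any fixed accuracy. This holds even if the tasks are ill conditioned or average to zero.

For the last corollary, consider unit-norm tasks that have $r$ equal singular values and similarity at least $\xi$. Let $\alpha_i=\alpha$ and $\sigma>0$. By Theorem 1, the minimax value of $\frac1k\sum_i\mathbb E\|\hat M_i-M_i\|^2$ over this class converges to $\mathfrak R(\xi)=\sup_\Lambda\frac1k\sum_im_i^*$.

**Corollary 3** (The value of similarity). *We have*
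$$-\frac{\alpha}{r}\ \le\ \mathfrak R(\xi)-\min\{1,\,2(1-\xi^2)\}\ \le\ 8\Big(\frac{r(1+\sigma^2)}{k\alpha}\Big)^{1/3}.$$
*The upper bound holds for all $\xi$, and the lower bound holds whenever $r\xi^2$ is an integer.*

Both error terms are small in the data-scarce regime $dr/k\ll N\ll dr$. The transition at $\xi=1/\sqrt2$ has a simple cause. Below it, every shared column direction can be paired with a private row direction, and conversely.

### 4.3 No spurious fixed points

Efficient algorithms typically stop at the *smallest* stable fixed point of an equation like (1), and this need not be the optimal one. The next result removes that obstacle.

**Proposition 1.** *Let $\sigma>0$.*

*(a) For $s>0$, equation (1) has exactly one solution, and it depends smoothly on $(s,\alpha)$.*

*(b) The function $\tau\mapsto m_i^*(\tau\alpha)$ is continuous at $\tau=1$.*

*(c) For $s\ge0$, $Q=Q_s$, $E=I-Q$ and all $D\in\mathbb S$,*
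$$\langle D,\mathcal T_Q(D)\rangle\le\operatorname{tr}(E^{-1/2}DE^{-1/2}D).\tag{3}$$

*Proof.* See Appendix A. ∎

## 5 Discussion

In the Gaussian model, shared factors with private cores are an optimal architecture at every level of similarity, provided the shared rank may grow.

The results have three limits. First, $k$ and $r$ are fixed, and the constants in the cost of CoGrow are at least exponential in them. When $k$ grows with $d$, there is evidence of a computational gap in a related model (Agterberg, 2026). Second, the lower bound needs positive noise, however small. We do not prove it for exactly noiseless labels. Third, the measurements are Gaussian, and those arising in real networks are not.

## Appendix A: The fixed points

We write $E=I-Q$ and drop the argument $Q$ when it is clear. We use the identities
$$m_i=\operatorname{tr}(A_iQA_iE)+\tfrac12\operatorname{tr}(A_iEA_iE)\tag{4}$$
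and, at any solution of (1),
$$QE^{-1}=sI+\mathcal T(Q).\tag{5}$$

### A.1 Proof of Proposition 1

Let $s>0$. Equation (5) says that $Q$ is a critical point of
$$\Psi(Q)=-\log\det E+(1+s)\operatorname{tr}E-2p+\sum_i\alpha_i\log\big(1+m_i(Q)/\sigma^2\big).$$
Let $Q$ be any solution, so that $0\prec Q\prec I$. With $\beta_i=\operatorname{tr}(A_iQA_iD)$, the Hessian is
$$\nabla^2\Psi[D,D]=\operatorname{tr}(E^{-1}DE^{-1}D)-\langle D,\mathcal T(D)\rangle-\sum_i\frac{t_i\beta_i^2}{\sigma^2+m_i}.$$
We show that it is positive definite.

**The second term.** The map $D\mapsto E^{1/2}\mathcal T(D)E^{1/2}$ preserves the Loewner order. By (5), it sends $Q\succ0$ to $Q-sE\preceq Q$. Its powers are therefore bounded, and its spectral radius is at most $1$. It is self-adjoint for the inner product $\operatorname{tr}(E^{-1/2}DE^{-1/2}D')$. This proves (3) at $Q$, and letting $s\downarrow0$ completes (c).

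**The third term.** For eigenvalues $e,e'$ of $E$,
$$\frac1{ee'}-\frac1{\sqrt{ee'}}\ \ge\ \frac{(1-e)+(1-e')}{2ee'} .$$
Apply this entrywise in an eigenbasis of $E$, and use (3) and (5):
$$\operatorname{tr}(E^{-1}DE^{-1}D)-\langle D,\mathcal T(D)\rangle\ \ge\ \operatorname{tr}(QE^{-1}DE^{-1}D)\ \ge\ s\|D\|^2+\sum_it_ia_i,$$
where $a_i=\operatorname{tr}(A_iQA_i\,DE^{-1}D)$. Since $A_iQA_i\succeq0$, Cauchy–Schwarz and (4) give
$$\beta_i^2\le\operatorname{tr}(A_iQA_iE)\,a_i\le m_ia_i .$$
Hence, with $c=\sigma^2/(\sigma^2+\max_i\|\Lambda_i\|^2)^2$,
$$\nabla^2\Psi[D,D]\ \ge\ s\|D\|^2+c\sum_it_i\beta_i^2 .\tag{6}$$

**Uniqueness.** The map $\Phi_s$ sends the convex body $\{Q\in\mathbb S:0\preceq Q\preceq I\}$ into its interior, so $\mathrm{id}-\Phi_s$ has Brouwer degree $1$. At each zero, its derivative is the composition of two positive definite operators, $\nabla^2\Psi$ and $D\mapsto EDE$. Every zero thus has index $+1$, so there is exactly one. The implicit function theorem gives smoothness, which proves (a).

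**Continuity.** Replace $\alpha$ by $\tau\alpha$ and put $D=\tau\,\partial_\tau Q_s$, so that $\beta_i=-\tau\,\partial_\tau m_i$. Differentiating (5) gives $\nabla^2\Psi[D,D]=\sum_it_i\beta_i$. By (6) and Cauchy–Schwarz, $\sum_it_i\beta_i^2\le c^{-2}\sum_it_i$. So $m_i(Q_s)$ is Lipschitz in $\tau\in[\frac12,2]$, uniformly in $s$. Letting $s\downarrow0$ proves (b). ∎

### A.2 A stopping criterion

For $p\times p$ matrices $C_i$, consider the self-adjoint map on $\mathbb S$
$$\mathcal K_C:\ \operatorname{diag}(X,Y)\mapsto\operatorname{diag}\Big(\sum_iC_iYC_i^\top,\ \sum_iC_i^\top XC_i\Big).$$
By the Perron–Frobenius theorem for completely positive maps, its norm is $\|\sum_iC_i\otimes C_i\|_2$. This norm is an eigenvalue with a positive semidefinite eigenvector. Let $\lambda(Q)$ denote it for
$$C_i=\sqrt{t_i(Q)}\,(I-X)^{1/2}\Lambda_i(I-Y)^{1/2}.\tag{7}$$

**Lemma 1.** *If $\Phi_0(Q)\preceq Q$ and $\lambda(Q)\le1$, then $m_i(Q)\le m_i^*$ for all $i$.*

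*Proof.* Write $\mathcal T=\mathcal T_Q$, and let $\Pi$ project onto $K=\ker Q$. The first hypothesis forces $\mathcal T(Q)$ to vanish on $K$, so $Q^{1/2}A_i\Pi=0$. Thus $K$ and $K^\perp$ are invariant under every $A_i$. On matrices supported on $K$ we have $\mathcal T=\mathcal K_C$, which has norm at most $1$.

Fix $0<\tau<\tau'<1$. Put $D=\sum_{n\ge0}(\tau'\mathcal T)^n(\Pi)$, so that $\tau'\mathcal T(D)=D-\Pi$. For small $\delta>0$, the matrix $Q'=Q+\delta D$ satisfies $Q'\preceq I$ and $\tau t_i(Q')\le\tau't_i(Q)$. Writing $\Phi_s^\tau$ for the map with sample ratios $\tau\alpha$, we get
$$\Phi_s^\tau(Q')\preceq\phi\big(sI+\tau'\mathcal T(Q)+\delta(D-\Pi)\big).$$

On $K$, the right side is at most $\delta D$ when $s\le\delta$. On $K^\perp$, it is at most $sI+(1-\eta)Q$ for some $\eta>0$, because $\phi(\tau'x)\le(1-\eta)\phi(x)$ for bounded $x\ge0$. Since $Q\succ0$ on $K^\perp$, we conclude that $\Phi_s^\tau(Q')\preceq Q'$ for small $s>0$.

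The iterates from $Q'$ then decrease to the unique fixed point. Hence $Q'\succeq Q_s(\tau\alpha)\succeq Q_0(\tau\alpha)$. Let $\delta\downarrow0$ and then $\tau\uparrow1$, using Proposition 1(b). ∎

## Appendix B: Analysis of CoGrow

Here $L$ is fixed. All estimates hold with probability tending to one, uniformly over tasks of norm at most $b$. We write $\tilde O(1)$ for a bound polynomial in $\log d$.

### B.1 The spectral step

We use two known facts about Gaussian matrices.

**(F1)** (Bandeira et al., 2023, with the formula of Lehner, 1999.) Let $\mathbf X$ be a symmetric Gaussian matrix of size $O(d)$ and put $\Sigma=\mathbb E(\mathbf X-\mathbb E\mathbf X)^2$. Suppose $\|\Sigma\|_2=O(1)$ and the covariance matrix of the entries has spectral norm $O(1/d)$. Then
$$\lambda_{\max}(\mathbf X)\le1+\lambda_{\max}(\mathbb E\mathbf X+\Sigma)+o(1).$$

**(F2)** Let $W_1,\dots,W_k$ be independent $d_1\times d_2$ matrices with i.i.d. $N(0,1/d)$ entries, where $d_1,d_2=d-o(d)$. A *word* is a string that alternates between letters $W_i$ and letters $W_j^\top$. Define $[\emptyset]=I$ and, for a letter $W$,
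$$[W\omega]=\begin{cases}W[\omega]-[\omega']&\text{if }\omega=W^\top\omega',\\ W[\omega]&\text{otherwise.}\end{cases}$$
Let $\omega$ range over words of bounded length, and let $a$ range over deterministic orthonormal families of bounded size in $\mathbb R^{d_1}$ or $\mathbb R^{d_2}$, as the word requires. Then the vectors $[\omega]a$ in each of the two spaces are orthonormal up to $o(1)$. This is the Fock-space form of asymptotic freeness (Voiculescu, 1991), with rotation invariance turning normalized traces into entries.

**Lemma 2.** *Let $Z_i=M_i'+W_i$ with $W_i$ as in (F2) and $M_i'=U'C_iV'^\top$, for deterministic orthonormal $p$-frames $U',V'$. Suppose the $C_i$ are bounded and $\lambda=\|\mathcal K_C\|_2\ge1+\delta$. Form $H$ with $B_i=\lambda^{-3/4}C_i$. Then $\lambda_{\min}(H)\le-4\eta$ for some $\eta=\eta(\delta,p)>0$, and every unit $x$ satisfies*
$$2\sum_i\langle x_1^\top M_i'x_2,B_i\rangle\ge-\langle x,Hx\rangle-o(1).\tag{8}$$

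*Proof.* Let $H_0$ be the operator (2) with $W_i$ in place of $Z_i$. Then $H_0=I+\mathcal D-\mathcal W$, where
$$\mathcal Dx=\Big(x_1\sum_iB_iB_i^\top,\ x_2\sum_iB_i^\top B_i\Big),\qquad \mathcal Wx=\Big(\sum_iW_ix_2B_i^\top,\ \sum_iW_i^\top x_1B_i\Big).$$
Since $\mathbb E\mathcal W^2=\mathcal D+o(1)$, (F1) applied to $-H_0$ gives $H_0\succeq-o(1)I$. This is (8).

Next, consider pairs whose columns are combinations of the vectors $[\omega]a$, with $a$ a column of $U'$ or $V'$. Let $\mathcal L$ act like $\mathcal W$, except that it prepends each letter to the word instead of multiplying by it. By (F2), in the limit $\mathcal W=\mathcal L+\mathcal L^*$ and $\mathcal L^*\mathcal L=\mathcal D$. So such pairs satisfy $\langle x,H_0x\rangle=\|x-\mathcal Lx\|^2+o(1)$.

Let $D=\operatorname{diag}(D_1,D_2)$ be a unit top eigenvector of $\mathcal K_C$. Put $x^0=(U'D_1,V'D_2)$ and $x=\sum_{n<J}\mathcal L^nx^0$. The summands are asymptotically orthogonal, and up to $o(1)$,
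$$\|\mathcal L^nx^0\|^2=\langle D^2,\mathcal K_B^n(I)\rangle\le\sqrt{2p}\,\lambda^{-n/2}.$$
Also $U'^\top x_1=D_1+o(1)$ and $V'^\top x_2=D_2+o(1)$. The left side of (8) is therefore $\lambda^{1/4}+o(1)$. Since $x-\mathcal Lx=x^0-\mathcal L^Jx^0$,
$$\langle x,Hx\rangle\le1+\sqrt{2p}\,\lambda^{-J/2}-\lambda^{1/4}+o(1).$$
Take $J$ to be a large constant. The claim follows because $\|x\|$ is bounded in terms of $\delta$ and $p$. ∎

### B.2 One round

For use in Appendix C, we allow side information of strength $s\ge0$:
$$\tilde U=\sqrt{sd}\,U+\Gamma,\qquad\tilde V=\sqrt{sd}\,V+\Gamma',\tag{9}$$
where $\Gamma,\Gamma'$ are independent standard Gaussian matrices. When $s>0$, CoGrow starts from $\mathcal U=\operatorname{col}\tilde U$ and $\mathcal V=\operatorname{col}\tilde V$.

**Lemma 3.** *Let $Q=\operatorname{diag}(U^\top P_{\mathcal U}U,V^\top P_{\mathcal V}V)$ at the start of a round, and let $Q^+\succeq Q$ be its value at the end.*

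1. *The fit in step 1 satisfies $\|\hat M_i-M_i\|^2=m_i(Q)+o(1)$.*
2. *$Q^+\succeq\Phi_s(Q)-o(1)I$.*
3. *For each $\delta>0$ there is $\eta'>0$, independent of $L$, such that for large $L$, $\lambda(Q)\ge1+\delta$ implies $\operatorname{tr}Q^+\ge\operatorname{tr}Q+\eta'$.*

*Proof.* We drop the index $i$ when treating one user.

**Part 1.** Put $M^\circ=P_{\mathcal U}MP_{\mathcal V}$ and $\Delta=M-M^\circ$. Then $\|\Delta\|^2=\langle\Delta,M\rangle=m(Q)=:m$. Step 1 is a Gaussian regression with $\tilde O(1)$ regressors, true coefficient $M^\circ$, and independent noise of variance $\sigma^2+m$. So $\hat\nu=\sigma^2+m+o(1)$, and $\hat M-M^\circ$ has nuclear norm $\tilde O(1)d^{-1/4}$. This proves part 1.

A net argument gives $\|G(uv^\top)\|=O(\sqrt d)$ uniformly over unit $u,v$. Hence
$$\|G(\hat M-M^\circ)\|=o(\sqrt d).\tag{10}$$

**Conditioning.** Run the algorithm by adding one orthonormal basis vector at a time to $\mathcal U$, $\mathcal V$ or some $\mathcal Z_i$. There are $\tilde O(1)$ additions. At each moment, let $\mathcal F$ be generated by the small batches, the random starts, the side information, the labels, and the vectors
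$$G^i(uv^\top),\quad G^i[z]v,\quad G^i[z]^\top u\qquad(u\in\mathcal U,\ v\in\mathcal V,\ z\in\mathcal Z_i).$$

Each new basis vector is $\mathcal F$-measurable just before it is added. Thus $\mathcal F$ records adaptively chosen linear functionals of the standard Gaussian vectors $(G^i,w^i)$. By induction, these vectors are independent and Gaussian given $\mathcal F$. The conditional mean is the projection onto the span of the recorded functionals, and the conditional covariance is the complementary projection.

For one user, the recorded functionals are $(a\otimes M,\sigma a)$ for $a\in\mathbb R^N$, together with $\mathcal R\times\{0\}$, where
$$\mathcal R=\mathbb R^N\otimes\mathcal U\otimes\mathcal V+\mathcal Z\otimes\mathbb R^d\otimes\mathcal V+\mathcal Z\otimes\mathcal U\otimes\mathbb R^d .$$
Put $\bar h=\mathbb E[w\mid\mathcal F]/\sigma$. The conditional mean lies in the span of these functionals, so
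$$\mathbb E[G\mid\mathcal F]-\bar h\otimes M\in\mathcal R.\tag{11}$$
Conditional variances are at most one. Hence at every moment, each basis vector $z$ of $\mathcal Z$, including one about to be added, satisfies
$$\langle z,\bar h\rangle=\langle z,w\rangle/\sigma+\tilde O(1).\tag{12}$$

**The corrected residual.** We show by induction that $h=P_{\mathcal Z}w/\sigma+o(\sqrt d)$. This holds initially. Consider the moment before step 2. For $a\perp\mathcal Z$ we have $a\otimes\Delta\perp\mathcal R$. Take conditional expectations in $y-G(M^\circ)=G(\Delta)+\sigma w$ and use (11):
$$P^\perp_{\mathcal Z}\big(y-G(M^\circ)\big)=(\sigma^2+m)P_{\mathcal Z}^\perp\bar h .$$
With (10), (12) and the induction hypothesis, this shows that the updated $h$ equals $\bar h+o(\sqrt d)$. The updated $\mathcal Z$ contains $h$, so (12) restores the hypothesis.

For a unit $a\perp\mathcal Z$, the projection of $(0,a)$ onto the recorded functionals is $\frac{\sigma}{\sigma^2+m}(a\otimes\Delta,\sigma a)$. So $\langle a,w\rangle$ has conditional variance $m/(\sigma^2+m)$. Gaussian concentration then gives
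$$N+o(d)=\|w\|^2=\sigma^2\|\bar h\|^2+\frac{Nm}{\sigma^2+m}+o(d).$$
Thus $\|\bar h\|^2=t(Q)d+o(d)$, and after step 2,
$$\big\langle h/\|h\|,\,w\big\rangle/\sigma=\sqrt{t(Q)d}+o(\sqrt d).\tag{13}$$

**Part 2.** Take basis vectors $z$ of $\mathcal Z$ and $v$ of $\mathcal V$. Consider the moment just before the later of the two is added. At that moment $z\otimes\mathcal U^\perp\otimes v\perp\mathcal R$. Let $g_{z,v}$ be the projection of $G[z]v$ onto $(\mathcal U+\operatorname{col}U)^\perp$.

The functionals defining $g_{z,v}$ are orthogonal to all recorded ones. So $g_{z,v}$ is conditionally standard Gaussian on a space of dimension $d-\tilde O(1)$. It is independent of the other such vectors revealed at that moment. Consequently, the vectors $g_{z,v}/\sqrt d$ of all users, together with the columns of $U$ and $\Gamma/\sqrt d$, have Gram matrix $I+\tilde O(1)d^{-1/2}$.

The rest of $P_{\mathcal U}^\perp G[z]v$ lies in a space of dimension at most $p$. By (11) and (12),
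$$G[z]v\in\sigma^{-1}\langle z,w\rangle Mv+g_{z,v}+\mathcal U+\tilde O(1).$$
Extend this bilinearly and use (13). We obtain linear maps $g_i$ on $\mathcal V$ such that, for unit $v,v'\in\mathcal V$,
$$Z_iv\in\sqrt{t_i}\,M_iv+g_i(v)+\mathcal U+o(1),\qquad\langle g_i(v),g_j(v')\rangle=\delta_{ij}\langle v,v'\rangle+o(1).$$

The enlarged space $\mathcal U^+$ therefore contains, up to $o(1)$, the columns of
$$F=\sqrt{s/d}\,\tilde U+\sum_i\sqrt{t_i}\,\big(\sqrt{t_i}\,M_i+g_i\big)P_{\mathcal V}V\Lambda_i^\top=UR+\Xi .$$
Here $R=sI+\sum_it_i\Lambda_iY\Lambda_i^\top$, while $\Xi^\top\Xi=R+o(1)$ and $U^\top\Xi=o(1)$. The matrix
$$U-F(I+R)^{-1}=(U-\Xi)(I+R)^{-1}$$
has Gram matrix $(I+R)^{-1}+o(1)$. Hence $I-X^+\preceq(I+R)^{-1}+o(1)I$. The same argument applies to $Y^+$.

**Part 3.** Just after step 2 we have $h\otimes\mathcal U^\perp\otimes\mathcal V^\perp\perp\mathcal R$. The label functionals affect the covariance on this space in at most one direction. By (11)–(13), we can couple so that, given $\mathcal F$,
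$$P_{\mathcal U}^\perp Z_iP_{\mathcal V}^\perp=\sqrt{t_i}\,P_{\mathcal U}^\perp M_iP_{\mathcal V}^\perp+W_i+o(1)$$
in Frobenius norm, with independent $W_i$ as in (F2). By polar decomposition, the first term is $U'C_iV'^\top$ with $C_i$ as in (7). So Lemma 2 applies.

For large $L$, some grid point in step 3 gives an operator $H'$ with $\|H'-H\|_2\le\eta$, where $H$ is the operator of Lemma 2. The power method for $\|H'\|_2I-H'$ shows that the span of the computed iterates contains a unit $x$ with $\langle x,H'x\rangle\le\lambda_{\min}(H')+o(1)$. Then $\langle x,Hx\rangle\le-\eta$, and (8) bounds $\|U^\top x_1\|$ below by a positive constant. The columns of $x_1$ lie in $\mathcal U^+\cap\mathcal U^\perp$, so
$$\operatorname{tr}X^+-\operatorname{tr}X\ge\|U^\top x_1\|^2.\qquad∎$$

### B.3 Proof of Theorem 1(a)

Call $Q$ *bad* if $m_i(Q)\ge m_i^*+\varepsilon/2$ for some $i$. We claim that there is $\delta>0$, uniform over geometries of norm at most $b$, such that every bad $Q$ satisfies
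$$\Phi_0(Q)\not\preceq Q+\delta I\qquad\text{or}\qquad\lambda(Q)\ge1+\delta .$$

Otherwise, take counterexamples $(\Lambda^n,Q^n)$ with $\delta\to0$. Pass to a subsequence on which $\Lambda^n\to\Lambda$, $Q^n\to Q$, and $Q_0(\Lambda^n)$ converges. The last limit is a fixed point for $\Lambda$, so $\lim m_i^*(\Lambda^n)\ge m_i^*(\Lambda)$. Then $Q$ is bad for $\Lambda$ and satisfies both hypotheses of Lemma 1, a contradiction.

By Lemma 3, every round that starts from a bad $Q$ raises $\operatorname{tr}Q$ by at least $\min\{\delta/2,\eta'\}$. But $\operatorname{tr}Q\le2p$, and $m_i(Q)$ never increases. So for large $L$ the final $Q$ is not bad, and part 1 of Lemma 3 bounds the error in probability. For $L\ge b$, the final projection cannot increase the error and makes it bounded. This gives the bound in expectation. ∎

## Appendix C: Proof of Theorem 1(b)

Give the estimator $\lfloor\tau\alpha_id\rfloor$ samples from each user and side information (9) with $s>0$. Let $e_i(\tau,s)$ be the minimum mean squared error for $M_i$, and let $e(\tau,s)$ be that for $(U,V)$. Let $\mathcal I(\tau,s)$ be $2/d$ times the mutual information between $(U,V)$ and all observations.

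Write $Q_{\tau,s}$ for the solution of (1) with ratios $\tau\alpha$, and $\psi(\tau,s)$ for the corresponding value of $\Psi$. Since $Q_{\tau,s}$ is a smooth family of critical points,
$$\partial_\tau\psi=\sum_i\alpha_i\log\big(1+m_i(Q_{\tau,s})/\sigma^2\big),\qquad\partial_s\psi=\operatorname{tr}(I-Q_{\tau,s}),\qquad\psi(0,s)=2p\log(1+s).$$

**Upper bounds on the errors.** After $L$ rounds with side information, Lemma 3 gives $Q\succeq\Phi_s^L(0)-o(1)I$. By uniqueness, $\Phi_s^L(0)$ increases to $Q_{\tau,s}$. We claim that for $\tau>0$,
$$\limsup_de_i(\tau,s)\le m_i(Q_{\tau,s}),\qquad\limsup_de(\tau,s)\le\operatorname{tr}(I-Q_{\tau,s}).\tag{14}$$

The first bound follows from part 1 of Lemma 3. For the second, split the side information into independent copies of strengths $s-\delta$ and $\delta$. Run CoGrow with the first copy. Project the second onto the resulting subspaces and divide by $\sqrt{\delta d}$. This estimates $(U,V)$ with mean squared error $\mathbb E\operatorname{tr}(I-Q)+o(1)$. Now let $\delta\downarrow0$.

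**Three facts about information.** First, the I-MMSE identity of Guo et al. (2005) gives $\partial_s\mathcal I=e$.

Second, the Gaussian maximizes entropy at a given variance. So one more sample from user $i$ adds at most $\frac12\log(1+e_i/\sigma^2)$ to the mutual information. The $e_i$ are bounded and monotone in $\tau$, so
$$\mathcal I(2,s)-\mathcal I(0,s)\le\mathcal A+o(1),\qquad\mathcal A:=\int_0^2\sum_i\alpha_i\log\big(1+e_i(\tau,s)/\sigma^2\big)\,d\tau .$$

Third, $\mathcal I(0,s)=\psi(0,s)+o(1)$. To see this, let $\nu=N(0,(1+s)I)$. Then
$$I(U;\tilde U)=\tfrac{dp}2\log(1+s)-\mathrm{KL}(\tilde U\,\|\,\nu).$$
Realize $U$ as the polar factor of a matrix $U_g$ with i.i.d. $N(0,1/d)$ entries. By convexity, the divergence is at most $\frac{sd}2\mathbb E\|U-U_g\|^2=o(d)$.

**The area argument.** Take $\bar s>s$. The three facts, (14) and Fatou's lemma give
$$\begin{aligned}\psi(0,\bar s)-\psi(0,s)&\le\mathcal I(2,\bar s)-\mathcal I(0,s)+o(1)\\&\le\mathcal A+\psi(2,\bar s)-\psi(2,s)+o(1).\end{aligned}$$
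As $\bar s\to\infty$ we have $\psi(2,\bar s)-\psi(0,\bar s)\to0$, because $I-Q_{\tau,\bar s}\preceq I/(1+\bar s)$. Therefore
$$\liminf_d\mathcal A\ \ge\ \psi(2,s)-\psi(0,s)=\int_0^2\sum_i\alpha_i\log\big(1+m_i(Q_{\tau,s})/\sigma^2\big)\,d\tau .$$
Together with the pointwise bound (14), this forces $e_i(\cdot,s)\to m_i(Q_{\cdot,s})$ in measure on $[0,2]$, for each $i$.

For every $\tau>1$ and large $d$, the risk in the original problem is at least $e_i(\tau,s)$. By monotonicity and continuity in $\tau$, its lower limit is at least $m_i(Q_{1,s})$. Let $s\downarrow0$. ∎

## Appendix D: Proofs of the corollaries

### D.1 Proof of Corollary 1

The norm in the statement is $\lambda(0)$. If $\lambda(0)\le1$, Lemma 1 with $Q=0$ gives $m_i^*=\|M_i\|^2$ for all $i$.

If $\lambda(0)>1$, let $D\succeq0$ be a top eigenvector of $\mathcal T_0$. For small $\delta>0$,
$$\Phi_0(\delta D)\succeq\phi(\delta\lambda(0)D)\succeq\delta D,$$
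so $Q_0\succeq\delta D$. Hence $\sum_it_i(0)\big(\|M_i\|^2-m_i^*\big)\ge\frac12\delta^2\langle D,\mathcal T_0(D)\rangle>0$. ∎

### D.2 Proof of Corollary 2

Let $Q=Q_0$. Restrict all matrices to $\sum_i\operatorname{range}A_i$, which has dimension $f([k])$ and supports $Q$. Let $\mathcal T_S$ be the part of the sum $\mathcal T$ with $i\in S$. For $\sigma>0$, (5) and (3) with $D=E$ give
$$E^{1/2}\mathcal T_S(Q)E^{1/2}\preceq Q,\qquad\langle E,\mathcal T_S(E)\rangle\le\operatorname{tr}E.\tag{15}$$
As $\sigma\downarrow0$, $E$ decreases to a limit $\bar E$. By (4), $m_i\ge\frac12\operatorname{tr}(A_i^2E)$. So $m_i\to0$ implies $\bar EA_i=0$.

*Sufficiency.* Suppose $S=\{i:\lim m_i>0\}$ is nonempty. Then $\bar E\ne0$ and $\operatorname{rank}\bar E\le f([k])-f([k]\setminus S)$. For $i\in S$, $t_i$ converges and $t_im_i\to\alpha_i$. Pass to the limit in (15), and take the trace of the first inequality on the range of $\bar E$. With (4), this yields
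$$\sum_{i\in S}\alpha_i\le(\operatorname{rank}\bar E-\operatorname{tr}\bar E)+\tfrac12\operatorname{tr}\bar E<f([k])-f([k]\setminus S).$$
So the condition fails for $S$.

*Necessity.* Suppose all $m_i\to0$, so that $\bar E=0$. Given $S$, let $K=\bigcap_{i\notin S}\ker A_i$, which has dimension $f([k])-f([k]\setminus S)$. On $E^{-1/2}K$, the quadratic forms of $E^{1/2}\mathcal T_S(Q)E^{1/2}$ and $Q$ agree. By (4),
$$\sum_{i\in S}\alpha_i\ge\sum_{i\in S}t_im_i\ge\operatorname{tr}\big(E\,\mathcal T_S(Q)\big)\ge(1-\|E\|_2)\dim K .$$
Let $\sigma\downarrow0$. ∎

### D.3 Proof of Corollary 3

*Upper bound.* Put $\eta=\big(r(1+\sigma^2)/(k\alpha)\big)^{1/3}$. Since $m_i^*\le1$, we may assume $\eta\le\frac12$ and $2(1-\xi^2)\le1$.

The matrix $\bar P=\frac rk\sum_iA_i^2$ is an average of projections. It has $\operatorname{tr}\bar P=2r$, and Definition 1 gives $\operatorname{tr}\bar P^2\ge2r\xi^2$. Let $\Pi$ project onto its eigenvalues that are at least $\eta$. Then $\operatorname{tr}\Pi\le2r/\eta$. With $\Delta_i=A_i-\Pi A_i\Pi$,
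$$\frac1{2k}\sum_i\|\Delta_i\|^2\le\frac{\operatorname{tr}((I-\Pi)\bar P)}r\le\frac{\operatorname{tr}(\bar P-\bar P^2)}{r(1-\eta)}\le2(1-\xi^2)+2\eta .$$

Let $Q=Q_0$ and $J_i=A_i-QA_iQ$. Then $\|J_i\|^2\le\langle A_i,J_i\rangle=2m_i^*$. Expanding $2m_i^*=\langle\Delta_i,J_i\rangle+\langle A_i,\Pi J_i\Pi\rangle$ gives
$$m_i^*\le\tfrac12\|\Delta_i\|^2+\sqrt2\,\|\Pi J_i\Pi\| .$$

Now write $J_i=EA_iQ+QA_iE+EA_iE$. By (5), and by (3) with $D=E\Pi E$,
$$\sum_it_i\|\Pi EA_iQ\|^2\le\operatorname{tr}\Pi,\qquad\sum_it_i\|\Pi EA_iE\Pi\|^2\le\operatorname{tr}\Pi .$$
So $\sum_it_i\|\Pi J_i\Pi\|^2\le18r/\eta$. Since $t_i\ge\alpha/(1+\sigma^2)$, the average of $\sqrt2\,\|\Pi J_i\Pi\|$ is at most $6\eta$. The two error terms sum to $8\eta$.

*Lower bound.* Let $a=r\xi^2$ and $M_i=r^{-1/2}\sum_{j=1}^ru_{ij}v_{ij}^\top$. Let $u_{ij}$ be common to all users for $j\le a$, and let $v_{ij}$ be common for $j>r-a$. All other vectors are private, and distinct vectors on each side are orthonormal. Every pairwise similarity is then $\xi$. A fraction $\rho=\min\{1,2(1-\xi^2)\}$ of each task's terms contain a private vector.

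In these bases $\Phi_0$ preserves diagonal matrices, so $Q_0$ is diagonal. By (1), its entry at a private vector of user $i$ is at most $\phi(t_i/r)$. Hence $m_i^*\ge\rho/(1+t_i/r)$. Since $t_im_i^*\le\alpha$, we get $m_i^*\ge\rho-\alpha/r$. ∎
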